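\documentclass[11pt]{amsart}
\usepackage{amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\cand}[1]{\mathsf{#1}}
\newcommand{\MP}{{\mathcal P}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\lin}{lin}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title[Periods in Social Choice]{Periods of Ehrhart Quasi-Polynomials\\ in Social Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{91B12, 52B20}
\keywords{Social choice, Impartial Anonymous Culture, Condorcet winner, plurality runoff, symmetric polyhedra, period collapse}

\begin{document}

\begin{abstract}
Under the Impartial Anonymous Culture assumption, an election outcome is counted by a list of polynomials, one for each residue class of the number of voters. We ask how long this list has to be for $m$ candidates. For Plurality vs Plurality Runoff the answer is $\lcm(m,2,4,\ldots,2m-2)$. For the distribution of the Condorcet winner, with pairwise ties broken by a fixed order of the candidates, it is exactly the denominator $D_m$ of the Condorcet polytope, and $\log\log D_m=\frac12 m\log m+O(m)$. The symmetries that make these polyhedra accessible to computation also prevent their periods from collapsing. Without tie-breaking and for $m\geq4$, we show that the probability of Condorcet's paradox with $n$ voters depends on more than the parity of $n$ first at order $n^{-m!/2-3}$.
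\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Under the Impartial Anonymous Culture (IAC) assumption, probabilities of election outcomes are quotients of lattice point counts. As observed by Lepelley et al.~\cite{lls} and by Wilson and Pritchard~\cite{wp}, these counts are Ehrhart quasi-polynomials. They are given by $k$ polynomials in the number~$n$ of voters, one for each residue of $n$ modulo~$k$. The least such $k$ is the {\em period}. Sch\"urmann~\cite{sch} lists the three candidate values $2$, $6$ and $12$ for Condorcet's paradox, the Condorcet efficiency of plurality voting and Plurality vs Plurality Runoff. He obtains limiting probabilities for four candidates by grouping variables that have equal columns in the linear system. The quasi-polynomials for four candidates have since been computed~\cite{bs,bis}, and some limiting probabilities are known for five and six candidates~\cite{bi5,di}.

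In this note we ask how the period grows with the number~$m$ of candidates. It always divides the {\em denominator} of the polytope, the least common denominator of its vertices. Lower bounds are harder, because in general the period can be any divisor of the denominator~\cite{mw}. This is known as {\em period collapse}. Beck, Sam and Woods~\cite{bsw} exclude it for the second highest coefficient, which is governed by facets. In our examples the relevant faces have codimension of order~$m!$, and for the Condorcet polytope we cannot even list them. We show that symmetry nevertheless keeps their contributions from cancelling.

We obtain the following periods. The first row refers to elections in which pairwise ties are broken by a fixed order of the candidates. It gives the least common period of the $m$ counts of voting situations with a given Condorcet winner.

\begin{center}
\begin{tabular}{l|ccccc|l}
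$m$ & 3 & 4 & 5 & 6 & 7 & growth of the period $k$\\ \hline
Condorcet winner & 2 & 4 & 12 & 120 & 5040 & $\log\log k\sim\frac12 m\log m$\\
Plurality vs Runoff & 12 & 12 & 120 & 120 & 840 & $\log k\sim m$
\end{tabular}
\end{center}

\noindent
In both rows the period equals the denominator for every~$m$ (Theorems~\ref{thm:condorcet} and~\ref{thm:runoff}). So the example with the shortest formula for three candidates eventually needs doubly exponentially many polynomials. This is not caused by a few candidates: for absolute constants $c>0$ and $s_0$ and every $s\geq s_0$, fewer than $s$ candidates have a period below $\exp(s^{cs})$ (Theorem~\ref{thm:most}). To the best of our knowledge, none of these periods had been determined for $m\geq5$.

The candidate who loses all ties is a Condorcet winner in the strict sense of~\cite{sch}. We cannot rule out that this candidate is among the few exceptions. For the strict notion we determine instead the exact order at which more than the parity of~$n$ matters (Theorem~\ref{thm:parity}).

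In Section~\ref{sec:systems} we set up the linear systems and find their denominators. In Section~\ref{sec:poles} we express the leading term of an Ehrhart series at a root of unity as a sum over faces. In Section~\ref{sec:symmetry} we use symmetry to show that such sums do not vanish.

\section{Linear systems and their denominators}
\label{sec:systems}

\subsection*{Notation}

There are $d=m!$ preference orders~$\pi$. A {\em voting situation} is a vector $x\in\Z^d_{\geq0}$, and $|x|=\sum_\pi x_\pi$ is its number of voters. Under IAC all voting situations with $|x|=n$ are equally likely. A matrix $A\in\Z^{r\times d}$ with columns $a_\pi$ defines {\em slacks} $s_i=(Ax)_i$ and a cone
$$
\MP=\{x\in\R^d_{\geq0} : Ax\geq0\}.
$$
A vector $\delta\in\{0,1\}^r$ records which inequalities are strict. We put
$$
X_\delta=\{x\in\Z^d_{\geq0} : Ax\geq\delta\},\qquad H_\delta(t)=\sum_{x\in X_\delta}t^{|x|}.
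$$
The {\em degree} of an extreme ray of $\MP$ is $|x|$ for its primitive integral generator~$x$. The denominator is the least common multiple of these degrees. An extreme ray uses at most one variable from each group of equal columns, so the degrees depend only on the set of distinct columns.

By Ehrhart's theorem and inclusion--exclusion over faces, the coefficients of $H_\delta$ form a quasi-polynomial for $n\geq1$, whose period divides the denominator (see~\cite{br}). The poles of $H_\delta$ are roots of unity, and the period is the least $k$ such that all of them are $k$-th roots of unity.

\subsection*{Condorcet's paradox}

Fix a candidate $\cand a$ with $r=m-1$ rivals. Let the $i$-th entry of $a_\pi$ be $1$ if $\pi$ ranks $\cand a$ above rival~$i$, and $-1$ otherwise. With three candidates the columns $\pm(1,1)$ occur twice each and the columns $\pm(1,-1)$ once each. In general, a sign vector with $l$ negative entries occurs $l!\,(r-l)!$ times. Thus for $m\geq4$:
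\begin{equation}\label{eq:sym}
\parbox{0.8\textwidth}{every vector in $\{\pm1\}^r$ is a column of $A$, each occurs an even number of times, and the columns sum to zero.}
\end{equation}

Suppose pairwise ties are broken by a fixed order in which $j$ rivals precede~$\cand a$. Then $\cand a$ is the Condorcet winner if and only if $x\in X_\delta$, where $\delta$ has its ones at these $j$ rivals. We write $W_j(n)$ for the number of such voting situations with $n$ voters, $j=0,\ldots,m-1$. So $W_{m-1}$ counts the situations in which $\cand a$ is a strict Condorcet winner. We write $D_m$ for the denominator of~$\MP$.

A {\em circuit} is a subset of $\{\pm1\}^r$ that has a unique linear relation up to scaling, and whose relation has positive coefficients. Scaled to coprime integers, the coefficients sum to the {\em degree} of the circuit. A circuit gives an extreme ray of $\MP$ of the same degree.

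The next lemma belongs to a known line of results. Alon and V\~u~\cite{av} construct binary systems with denominators of this size, Shitov~\cite{shi} prescribes determinants, and \cite[Theorem~5.2]{pd} prescribes denominators of non-negative solutions, with a sharper error term. We include a short proof of the variant we need.

\begin{lemma}\label{lem:circuit}
There is a constant $C_0$ such that every positive integer $q\leq r^{r/2}e^{-C_0r}$ divides the degree of a circuit in $\{\pm1\}^r$.
\end{lemma}

\begin{proof}
Call an integral vector $y$ {\em rigid} if its entries are coprime and sum to zero, and the equations $\sum_{k\in R}Y_k=0$ satisfied by $y$ have only multiples of $y$ as common solutions. A rigid $y$ with at most $r+1$ entries gives a circuit of degree $\|y\|_1$. Indeed, delete its zero entries. The sign vectors $\mathbf 1-2\cdot\mathbf 1_R$, for zero-sum sets~$R$, span $y^\perp$. Take a basis among them as the rows of a matrix, repeat rows until there are $r$, and negate the columns with $y_k<0$. The columns then form the circuit.

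Let $\nu=4\lambda-1$ be a prime. Let $B$ be the Paley matrix with indices $0,\ldots,\nu-1$, where $B_{il}=1$ if $i-l$ is zero or a square modulo~$\nu$, and $B_{il}=0$ otherwise. Its column sums are $2\lambda$, and $B^TB=\lambda(I+\mathbf 1\mathbf 1^T)$. Choose $b$ with $2^{b-1}\leq\lambda<2^b$. For digits $g_0,\ldots,g_{\nu-1}\in\{0,\ldots,\lambda\}$ define $x=(x_0,\ldots,x_{\nu-1})$ by
$$
x_1=g_1,\qquad x_l=\lambda x_{l-1}+g_l\quad(l\geq2),\qquad x_0=-S,\quad S=\sum_{l\geq1}x_l .
$$
Let $y$ consist of the following $2\nu+2b+3$ entries, which sum to zero:
$$
1;\qquad \pm2^i\ \ (0\leq i<b);\qquad x;\qquad -Bx;\qquad g_0;\qquad -1-g_0 .
$$

To see that $y$ is rigid, let $Y$ be a solution with first entry zero. The relations $1+(1+2+\cdots+2^{i-1})-2^i=0$ and $2^i-2^i=0$ force $Y$ to vanish at all entries $\pm2^i$. Let $x'$ and $y'$ be the parts of $Y$ at $x$ and $-Bx$. Then $\sum x'_l=0$ and $y'=-Bx'$, hence $B^Ty'=-\lambda x'$. Each $-g_l$ is a sum of distinct entries $-2^i$. So the relations $x_1-g_1=0$ and $x_l+(B^T(-Bx))_{l-1}-g_l=0$ are zero-sum relations, and they give $x'_1=0$ and $x'_l=\lambda x'_{l-1}$. Thus $x'=y'=0$. The relation $g_0-g_0=0$ and the total sum settle the last two entries.

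The $i$-th entry of $-Bx$ is $\sum_{l\geq1}(B_{i0}-B_{il})x_l$. It is non-negative if $B_{i0}=1$ and non-positive otherwise. So the positive entries of $-Bx$ sum to $-(B^TBx)_0=\lambda S$, and
$$
\tfrac12\|y\|_1=2^b+g_0+(\lambda+1)S .
$$
The digits $g_{\nu-1},\ldots,g_1$ enter $S$ with weights $\omega_0=1$, $\omega_{i+1}=\lambda\omega_i+1$. By greedy expansion, $S$ takes every value from $0$ to $\lambda\omega_{\nu-2}\geq\lambda^{\nu-1}$. Hence $\frac12\|y\|_1$ takes $\lambda^\nu$ consecutive values, and every $q\leq\lambda^\nu$ divides one of them.

For large $r$, the prime number theorem for progressions, with its classical error term, gives $\nu=r/2-O(r/\log r)$ with $2\nu+2b+2\leq r$. Then $\nu\log\lambda=\frac12r\log r-O(r)$. Small $r$ are covered by enlarging~$C_0$.
\end{proof}

\begin{lemma}\label{lem:denominator}
We have $\log\log D_m=\frac12m\log m+O(m)$. For $m=3,\ldots,7$ the values of $D_m$ are $2,4,12,120,5040$.
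\end{lemma}

\begin{proof}
Let $\Delta_r\leq r^{r/2}$ be the largest determinant of a $0/1$ matrix of order~$r$. An extreme ray with one positive coordinate has degree~$1$. One with $h+1\geq2$ positive coordinates is determined by $h\leq r$ pairwise ties, so its degree is even. Adjoin a row of ones to these $h$ rows. By Cramer's rule, the degree is the absolute value of the resulting determinant, divided by the greatest common divisor of the cofactors of the new row. The former is at most $2^h\Delta_h$ and the latter is a multiple of $2^{h-1}$. So $D_m$ divides $2\lcm(1,\ldots,\Delta_r)$. Together with Lemma~\ref{lem:circuit} and $\log\lcm(1,\ldots,Q)\sim Q$, this proves the first claim.

For $r=2,\ldots,6$ one has $\Delta_r=1,2,3,5,9$ (see~\cite{wil}). The degrees $2,4,\ldots,18$ needed for equality come from the rigid vectors
\begin{gather*}
(1,-1),\quad (1,1,-1,-1),\quad (1,1,1,-1,-2),\quad (1,1,1,1,-1,-3),\\
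(1,1,3,-1,-2,-2),\quad (1,1,2,2,-1,-2,-3),\quad (1,2,2,2,-1,-1,-5),\\
(1,2,5,-1,-1,-3,-3),\quad (2,3,4,-1,-1,-2,-5). \qedhere
\end{gather*}
\end{proof}

\subsection*{Plurality vs Plurality Runoff}

We use the reduced system of~\cite{sch}, with candidates $\cand a,\cand b,\cand c_1,\ldots,\cand c_{m-2}$. Put $K=(m-1)!/2$. The numbers $n_{\cand a}$ and $n_{\cand b}$ of first preferences for $\cand a$ and $\cand b$ each group $2K$ variables. Among the voters ranking $\cand c_i$ first, let $p_i$ prefer $\cand a$ to $\cand b$ and let $q_i$ prefer $\cand b$ to~$\cand a$. These numbers each group $K$ variables. Candidate $\cand b$ is first, $\cand a$ is second and $\cand a$ wins the runoff if the slacks
\begin{equation}\label{eq:runoff}
u=n_{\cand b}-n_{\cand a},\qquad s_i=n_{\cand a}-p_i-q_i,\qquad w=\sum_i(p_i-q_i)-u
\end{equation}
are all positive.

Every non-zero point of the closed cone has $n_{\cand a}>0$, so let $n_{\cand a}=1$. Then each pair $(p_i,q_i)$ lies in a triangle, and $0\leq u\leq\sum(p_i-q_i)$. A vertex has $u=0$ or $w=0$. It lies over a vertex of the product of triangles, or over a point where an edge of this product crosses the hyperplane $\sum(p_i-q_i)=0$. Let $\alpha$ pairs be $(1,0)$ and $\beta$ pairs be $(0,1)$. We find three types of extreme rays, in which all pairs not mentioned are $(0,0)$:
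\begin{itemize}
\item[(I)] $u=0$ and $w=\alpha-\beta\geq0$, of degree $2+\alpha+\beta$;
\item[(II)] $u=\alpha-\beta>0$ and $w=0$, of degree $2+2\alpha$;
\item[(III)] $u=w=0$, $\alpha=\beta$ and one pair is $(\frac12,\frac12)$, of degree $2(2\alpha+3)$.
\end{itemize}
Here $\alpha+\beta\leq m-2$, and $2\alpha+3\leq m$ in type (III). So the denominator is $\lcm(m,2,4,\ldots,2m-2)$.

\section{Poles of Ehrhart series}
\label{sec:poles}

\subsection*{Faces and multipliers}

In this section $A$ is any integral matrix and $\zeta$ is a root of unity. For a face $F$ of $\MP$, let $Z=Z(F)$ be the set of $\pi$ for which $x_\pi$ does not vanish identically on~$F$. Let $J=J(F)$ be the set of $i$ for which $s_i$ does. We write $F_\Z=F\cap\Z^d$.

We call $F\neq\{0\}$ a {\em $\zeta$-face} if $\zeta^{|x|}=1$ for all $x\in F_\Z$. So a $\zeta$-face exists if and only if the order of $\zeta$ divides the degree of some extreme ray. A {\em multiplier} of $F$ is a vector $z\in(\C^*)^r$ with
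$$
\zeta z^{a_\pi}=1\quad(\pi\in Z),\qquad z_i=1\quad(i\notin J),
$$
where $z^a=\prod z_i^{a_i}$. Let $\Gamma_F$ be the set of multipliers. The identity
\begin{equation}\label{eq:character}
\zeta^{|x|}=\prod_\pi(\zeta z^{a_\pi})^{x_\pi}\prod_i z_i^{-s_i}\qquad(x\in\Z^d)
\end{equation}
shows that a non-zero face with a multiplier is a $\zeta$-face. Conversely, let $F$ be a $\zeta$-face and let $A_{J,Z}$ be the submatrix with rows $J$ and columns~$Z$. Then $A_{J,Z}\,x\mapsto\zeta^{-|x|}$ is a well defined character of the lattice $A_{J,Z}\Z^Z$, and the multipliers are its extensions to~$\Z^J$. So $\Gamma_F$ is a coset of the character group of $\Z^J/A_{J,Z}\Z^Z$.

We call a $\zeta$-face {\em regular} if $A_{J,Z}$ has rank $|J|$, or equivalently if $\Gamma_F$ is finite. In that case $\dim F=|Z|-|J|$, and the entries of all multipliers are roots of unity. The $\zeta$-faces of largest dimension are the {\em top faces}.

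\subsection*{The leading term}

The bound on the pole order below is a form of the theorem of McMullen~\cite{mcm} and Stanley~\cite{sta}, and our induction follows the algebraic approach of Bruns and Ichim~\cite{bi}. Character sums as in~\eqref{eq:leading} are familiar from vector partition functions~\cite{bv}. We give a proof, since our polytopes are not simple.

\begin{proposition}\label{prop:pole}
Let $e$ be the dimension of the top faces, with $e=0$ if there are none. Then $H_\delta$ has a pole of order at most $e$ at~$\zeta$. Suppose that $e\geq1$ and that all top faces are regular. Then each multiplier $z$ of a top face satisfies
\begin{equation}\label{eq:nontrivial}
\zeta z^{a_\pi}\neq1\quad(\pi\notin Z),\qquad z_i\neq1\quad(i\in J),
\end{equation}
and $\Phi(\delta)=\lim_{\tau\uparrow1}(1-\tau)^eH_\delta(\tau\zeta)$ is given by
\begin{equation}\label{eq:leading}
\Phi(\delta)=\sum_{F\ \mathrm{top}}\frac{v_F}{|\Gamma_F|}\sum_{z\in\Gamma_F}\;\prod_{\pi\notin Z(F)}\frac1{1-\zeta z^{a_\pi}}\prod_{i\in J(F)}\Bigl(\frac1{1-z_i^{-1}}-\delta_i\Bigr),
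\end{equation}
where $v_F=\lim_{\tau\uparrow1}(1-\tau)^e\sum_{x\in F_\Z}\tau^{|x|}>0$.
\end{proposition}

\begin{proof}
Call $X\subseteq\MP_\Z$ {\em decomposable} if it is a finite disjoint union of translates $y+G_\Z$, with $G$ a face. Let $G$ be a face and let $I\subseteq G_\Z$ satisfy $I+G_\Z\subseteq I$. Then $I$ and $G_\Z\setminus I$ are decomposable, using faces of~$G$. This is the prime filtration of a finitely generated $\Z^d$-graded module over $\C[G_\Z]$, whose graded prime ideals correspond to the faces of $G$ (see~\cite{bg}). In particular, $X_\delta$ is decomposable.

Assume $e\geq1$. For each top face $F$ fix an integral point $f$ in its relative interior. The class of $x\in\Z^d$ modulo $\Z^d\cap\lin F$ is determined by the numbers $x_\pi$ $(\pi\notin Z)$ and $s_i$ $(i\in J)$. Let $\operatorname{ht}(x)$ be their sum. For decomposable $X$ and $0<\tau<1$ put
$$
h_F(X,\tau)=\sum\zeta^{|x|}\tau^{\operatorname{ht}(x)},
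$$
summed over the classes with $x+Nf\in X$ for all large~$N$. For $X=y+G_\Z$ this condition holds if $F\subseteq G$ and $x\in y+G_\Z+(\Z^d\cap\lin F)$. Otherwise $x+Nf\notin X$ for all large~$N$. So $h_F$ is well defined and additive over disjoint unions. We claim that for decomposable $X$ the following limits exist and satisfy
\begin{equation}\label{eq:local}
\lim_{\tau\uparrow1}(1-\tau)^e\sum_{x\in X}(\tau\zeta)^{|x|}=\sum_{F\ \mathrm{top}}v_F\lim_{\tau\uparrow1}h_F(X,\tau).
\end{equation}

Translation by $y$ multiplies all limits by $\zeta^{|y|}$. So it suffices to treat $X=G_\Z$, and we use induction on $\dim G$. If $G=\{0\}$ or $G$ is a $\zeta$-face of dimension below~$e$, both sides are zero. If $G$ is a top face, both sides are~$v_G$. Otherwise there is $y\in G_\Z$ with $\zeta^{|y|}\neq1$. The set $G_\Z\setminus(y+G_\Z)$ decomposes into translates of proper faces of~$G$, so the claim holds for it. Its series are those of $G_\Z$, multiplied by $1-(\tau\zeta)^{|y|}$ on the left and by $1-\zeta^{|y|}\tau^{\operatorname{ht}(y)}$ on the right. All these factors tend to $1-\zeta^{|y|}\neq0$. This proves \eqref{eq:local} and the bound on the pole order. For $e=0$ the same induction shows that the left limit exists.

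Now let $F$ be a regular top face. The forms $x_\pi$ $(\pi\notin Z)$ and $s_i$ $(i\in J)$ are linearly independent. Allowing one of them to be positive therefore gives a face of dimension $e+1$. If \eqref{eq:nontrivial} failed, $z$ would be a multiplier of such a face, which is impossible.

The sum $h_F(X_\delta,\tau)$ runs over the classes with $x_\pi\geq0$ $(\pi\notin Z)$ and $s_i\geq\delta_i$ $(i\in J)$. Given arbitrary integers $x_\pi$ and $s_i$ with these indices, average
$$
\prod_{\pi\notin Z}(\zeta z^{a_\pi})^{x_\pi}\prod_{i\in J}z_i^{-s_i}
$$
over $z\in\Gamma_F$. If the integers come from some $x\in\Z^d$, the average is $\zeta^{|x|}$ by~\eqref{eq:character}. Otherwise it is zero by orthogonality of characters. Summing geometric series, we get
$$
h_F(X_\delta,\tau)=\frac1{|\Gamma_F|}\sum_{z\in\Gamma_F}\prod_{\pi\notin Z}\frac1{1-\tau\zeta z^{a_\pi}}\prod_{i\in J}\Bigl(\frac1{1-\tau z_i^{-1}}-\delta_i\Bigr).
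$$
Now \eqref{eq:leading} follows from \eqref{eq:nontrivial} and~\eqref{eq:local}.
\end{proof}

\section{Excluding period collapse by polyhedral symmetries}
\label{sec:symmetry}

\subsection*{Condorcet's paradox}

Let $A$ be the Condorcet matrix with $m\geq4$. Each of the three properties in \eqref{eq:sym} has a role. The first makes top faces regular. The other two fix the argument of the long product in~\eqref{eq:leading}.

\begin{lemma}\label{lem:regular}
All top faces of the Condorcet cone are regular.
\end{lemma}

\begin{proof}
Let $F$ be a $\zeta$-face that is not regular. Take $z\in\Gamma_F$ and $0\neq c\in\Z^J$ with $c^TA_{J,Z}=0$. Replacing each $z_i$, $i\in J$, by $z_i\omega^{c_i}$ gives a multiplier for every $\omega\in\C^*$. So we may assume $z_i=1$ for some $i\in J$.

Let $F'$ be the face on which $x_\pi=0$ whenever $\zeta z^{a_\pi}\neq1$, and $s_l=0$ for $l\in J\setminus\{i\}$. It contains $F$ and has the multiplier~$z$. Take $0\neq x\in F$ and move each weight $x_\pi$ to a column that has $i$-th entry $1$ and otherwise agrees with~$a_\pi$. The resulting point lies in $F'$ and has $s_i>0$. So $F'$ is a larger $\zeta$-face.
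\end{proof}

\begin{lemma}\label{lem:polynomial}
Suppose a $\zeta$-face exists, and let $L\leq m-1$ be the maximum of $|J(F)|$ over the top faces. Then the order of $\zeta$ divides the period of $W_j$ for all but at most $L$ of the $m$ indices~$j$.
\end{lemma}

\begin{proof}
Let $z$ be a multiplier of a top face $F$, and put $\chi_\pi=\zeta z^{a_\pi}$. By \eqref{eq:nontrivial} we have $\chi_\pi=1$ exactly for $\pi\in Z$. Split the columns into pairs of equal ones. A pair outside $Z$ contributes $(1-\chi)^2=-\chi\,|1-\chi|^2$ to $\prod_{\pi\notin Z}(1-\chi_\pi)$. The product of the values $\chi$ over these pairs equals the product over all pairs. This is $\zeta^{d/2}$, because the columns sum to zero. Since $|Z|=e+|J|$, we obtain
$$
\prod_{\pi\notin Z}(1-\chi_\pi)\in(-1)^{(d-e-|J|)/2}\,\zeta^{d/2}\cdot\R_{>0}.
$$
So the argument of this product depends on $F$ and $z$ only through~$|J|$.

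The right side of \eqref{eq:leading} is a multilinear polynomial in $\delta$ of degree at most~$L$. Only faces with $|J|=L$ contribute to its monomials of degree~$L$. All these contributions are non-zero and have the same argument. So the degree is exactly~$L$.

Permuting the rivals shows that $\Phi$ is symmetric on $\{0,1\}^r$. Hence the multilinear polynomial is a combination of elementary symmetric polynomials. Its value at a vector with $j$ ones is therefore $\sum_{l\leq L}\gamma_l\binom jl$, with $\gamma_L\neq0$. This vanishes for at most $L$ values of~$j$. For all others, $\zeta$ is a pole.
\end{proof}

\begin{theorem}\label{thm:condorcet}
Let $m\geq4$ and let pairwise ties be broken by a fixed order. The least common period of the counts $W_0,\ldots,W_{m-1}$ is $D_m$, where
$$
\log\log D_m=\tfrac12m\log m+O(m).
$$
The number $D_m$ is also the least common period of the $3^{m-1}$ counts in which one candidate has a prescribed result (win, tie or loss) against each rival.
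\end{theorem}

\begin{proof}
Every prime power dividing $D_m$ divides the degree of an extreme ray. By Lemma~\ref{lem:polynomial} it divides the period of some~$W_j$. The size of $D_m$ is given by Lemma~\ref{lem:denominator}.

Each $W_j$ is a sum of counts with prescribed results, so $D_m$ divides their common period. Conversely, each of these counts is an integral combination of counts for faces of a cone obtained by negating some rows of~$A$. Negating rows preserves the set of distinct columns, and hence the denominator.
\end{proof}

For $m=3$ the common period is $D_3=2$ as well, since $W_2$ is known to have period~$2$ (see~\cite{sch}).

\subsection*{Individual candidates}

By Theorem~\ref{thm:condorcet}, some $W_j$ has period at least $D_m^{1/m}$, whose double logarithm is again $\frac12m\log m+O(m)$. To reach most candidates we bound the number $L$ in Lemma~\ref{lem:polynomial}. For this we use the Fourier method for Littlewood--Offord problems (cf.~\cite{hal}).

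\begin{theorem}\label{thm:most}
There are positive absolute constants $C,c,p_0,s_0$ such that for all $m\geq4$, with pairwise ties broken by a fixed order:
\begin{itemize}
\item[(a)] Every prime $p\geq p_0$ divides the period of $W_j$ for all but at most $C\log p/\log\log p$ indices~$j$.
\item[(b)] For every integer $s\geq s_0$, fewer than $s$ of the $W_j$ have a period below $\exp(s^{cs})$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $\zeta$ have large prime order $p$, and put $\ell=\lceil3\log p/\log\log p\rceil$. We may assume $\ell\leq r$, as otherwise there are at most $\ell$ indices.

We first find a large $\zeta$-face. By Lemma~\ref{lem:circuit} there is a circuit $\mathcal C\subseteq\{\pm1\}^\ell$ whose degree is divisible by~$p$. After negating coordinates, $\mathbf 1\in\mathcal C$. Allow $x_\pi$ to be positive only if the first $\ell$ entries of $a_\pi$ form a vector in~$\mathcal C$, and require $s_1=\cdots=s_\ell=0$. This defines a $\zeta$-face. It contains a point at which all allowed variables and all other slacks are positive: put most of the weight on columns whose remaining entries are~$1$. Its dimension is thus the number of allowed variables minus $|\mathcal C|-1$. The vector $\mathbf 1$ accounts for $d/(\ell+1)$ variables, and each other vector of $\mathcal C$ for at least one. So $e\geq d/(\ell+1)$.

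Let $F$ be a top face with $|J|=L$. Replacing a multiplier by a suitable power, we get $z\in\Gamma_F$ whose entries have orders that are powers of~$p$. For uniformly random $\pi$,
\begin{equation}\label{eq:large}
\Prob(\zeta z^{a_\pi}=1)=|Z|/d\geq1/(\ell+1).
\end{equation}
Choose a maximal set $I\subseteq J$ such that the products $\prod_{i\in R}z_i$, $R\subseteq I$, are distinct. Put $\rho=|I|$ and $N=L-\rho$. Here $J\neq\emptyset$ because $\zeta\neq1$, and $\rho\geq1$ by~\eqref{eq:nontrivial}.

By maximality, each $z_i$ with $i\in J$ is a product of the $z_l$, $l\in I$, with exponents $0,\pm1$. Hence $z^{a_\pi}=\prod_{l\in I}z_l^{b_{\pi l}}$, where $b_\pi\in\Z^I$ has entries of size at most $L$ and depends linearly on the restriction of $a_\pi$ to~$J$. A non-zero point of $F$ gives a non-negative relation among the $b_\pi$, $\pi\in Z$. By Carath\'eodory's theorem and Cramer's rule there is such a relation with at most $\rho+1$ positive integral coefficients, each at most $\rho!\,L^\rho$. Multiplying the corresponding equations $\zeta z^{a_\pi}=1$ shows that $p$ divides the sum of the coefficients. Therefore
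\begin{equation}\label{eq:rank}
p\leq(L+1)^{2\rho}.
\end{equation}

Next we bound the probability in \eqref{eq:large} from above. Generate $\pi$ from independent uniform utilities in $[0,1]$. Given the utility $\theta$ of~$\cand a$, the entries of $a_\pi$ are independent and equal $1$ with probability~$\theta$. Put $\kappa=\theta(1-\theta)$ and $\varphi_i(k)=|1-\theta+\theta z_i^{2k}|$. Let $\mathbb E$ be the average over $k$ modulo the order of~$z$. By Fourier inversion, the conditional probability is at most $\mathbb E\prod_{i\in J}\varphi_i$. As $p$ is odd, the subset products of the $z_i^2$, $i\in I$, are distinct. Parseval's identity gives
$$
\mathbb E\prod_{i\in I}\varphi_i^2=(1-2\kappa)^\rho\leq \exp(-2\kappa\rho).
$$
For $i\in J$ the order of $z_i^2$ is at least~$p$. If $z_i^{2k}$ has argument $2\pi y$ with $|y|\leq\frac12$, then $\varphi_i(k)^2=1-4\kappa\sin^2(\pi y)\leq\exp(-16\kappa y^2)$. For $N\geq1$, H\"older's inequality and comparison with an integral give
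$$
\mathbb E\prod_{i\in J\setminus I}\varphi_i^2\leq\max_{i\in J}\mathbb E\,\varphi_i^{2N}\leq p^{-1}+(\kappa N)^{-1/2}.
$$
By Cauchy--Schwarz and \eqref{eq:large},
$$
\frac1{\ell+1}\leq\int_0^1\exp(-\kappa\rho)\min\bigl(1,\;p^{-1/2}+(\kappa N)^{-1/4}\bigr)\,d\theta,
$$
where the minimum is read as $1$ if $N=0$.

We use $\kappa\geq\frac12\min(\theta,1-\theta)$. The first entry of the minimum gives $\rho\leq4(\ell+1)$. Since $p^{-1/2}\leq1/(2\ell+2)$ for large~$p$, the second gives $\rho^3N=O(\ell^4)$. In particular $L=O(\ell^4)$. Now \eqref{eq:rank} shows that $\rho$ is at least a constant multiple of~$\ell$. Hence $N=O(\ell)$ and $L=O(\ell)$, and Lemma~\ref{lem:polynomial} applies.

(b) Put $c=1/(4C)$ and $Q=3s^{cs}$. For large $s$, every prime in $[p_0,Q]$ has at most $s/2$ exceptions in~(a). The product of any $s$ of the periods is then at least $\prod_{p_0\leq p\leq Q}p^{s/2}$. By the prime number theorem, one of them is at least $\exp(Q/3)$.
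\end{proof}

\subsection*{Large electorates}

We now turn to the strict notion. Here the probability of Condorcet's paradox is $\Prob(n)=1-mW_{m-1}(n)/\binom{n+d-1}{d-1}$.

\begin{theorem}\label{thm:parity}
For $m\geq4$, the generating function of $W_{m-1}$ has poles of order exactly $m!/2-3$ at $\pm\ii$. All its poles other than $\pm1,\pm\ii$ have smaller order. Consequently there are rational functions $R_0,R_1$ with
$$
\Prob(n)=R_{n\bmod2}(n)+O(n^{-m!/2-3}),
$$
and for no choice of $R_0,R_1$ can $O$ be replaced by~$o$.
\end{theorem}

\begin{proof}
Let $\zeta^2\neq1$ and let $F$ be a top face. Restrict the columns in $Z$ to the rows in $J\neq\emptyset$. The resulting set of sign vectors has $0$ in its convex hull. It contains no antipodal pair, because $\zeta z^a\cdot\zeta z^{-a}\neq1$. In particular $|Z|\leq d/2$.

For $|J|\leq2$, sign vectors without an antipodal pair are linearly independent. So $|J|\geq3$ and $\dim F\leq d/2-3$. For $|J|=3$ there are at most four such vectors, and any three are independent. They must then form one of the two tetrahedra $\varepsilon_1\varepsilon_2\varepsilon_3=\sigma$, $\sigma=\pm1$, and this forces $\zeta^4=1$. Conversely, for $\zeta=\pm\ii$ each triple $J$ and each $\sigma$ give a $\zeta$-face of dimension $d/2-3$, by the construction in the proof of Theorem~\ref{thm:most}. So these are the top faces.

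Take $J=\{1,2,3\}$. Dividing the four equations for a multiplier by each other gives $z_1^2=z_2^2=z_3^2=\pm1$. The sign is negative, as $\zeta$ is not real. So the multipliers are given by the four triples in $\{\pm\ii\}^3$ with $z_1z_2z_3=\sigma/\zeta$. In \eqref{eq:leading}, each $\pi\notin Z$ contributes $\frac12$ and each $i\in J$ contributes $-(1+z_i)/2$. The term of $F$ is therefore
$$
-v_F\,2^{-d/2-3}\,(1+\sigma/\zeta).
$$
All terms have negative real part, so they do not cancel.

The poles at $\pm1$ yield $R_0$ and $R_1$. The remainder is $n^{-d/2-3}(\operatorname{Re}(\gamma\,\ii^n)+o(1))$ with $\gamma\neq0$. Along the even or along the odd $n$ it alternates in sign, so a rational function cannot absorb it.
\end{proof}

Four candidates provide a test of \eqref{eq:leading}. There are two top faces at $\zeta=\ii$, each with series $\sum_h\binom{h+5}5(h+1)^3\tau^{4h}$. Thus $v_F=336/4^9$ and $\Phi(\mathbf 1)=-336/2^{32}$. The series computed in~\cite{bis} has denominator $(1-t)(1-t^2)^{14}(1-t^4)^9$, and its numerator takes the value $-336(1-\ii)$ at $t=\ii$. This gives the same limit.

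\subsection*{Condorcet efficiency of plurality voting}

Condorcet efficiency is computed from the joint distribution of the two winners. Adding the plurality winner does not change the rate of growth.

\begin{corollary}
Let pairwise ties and plurality ties be broken by a fixed order. The least common period $k$ of the $m^2$ counts with prescribed Condorcet winner and plurality winner is a multiple of~$D_m$, and $\log\log k=\frac12m\log m+O(m)$.
\end{corollary}

\begin{proof}
Summing over the plurality winner gives the $W_j$, so $D_m$ divides~$k$. For the upper bound, an extreme ray has fewer than $2m$ positive coordinates. List the candidates that are tied for plurality on it, and express these ties by differences of consecutive candidates. On the support of the ray, the squared lengths of these rows sum to at most~$4m$. So their lengths have product at most $\exp(2m)$. By Cramer's rule and Hadamard's inequality, the degree is at most $Q=(2m)^{m/2}\exp(2m)$. Hence $k$ divides $\lcm(1,\ldots,\lfloor Q\rfloor)$.
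\end{proof}

\subsection*{Plurality vs Plurality Runoff}

No tie-breaking is needed here. We choose $\zeta$ so that the permutations of $\cand c_1,\ldots,\cand c_{m-2}$ act transitively on the terms of~\eqref{eq:leading}.

\begin{theorem}\label{thm:runoff}
For $m\geq3$, the number of voting situations in which all slacks \eqref{eq:runoff} are positive has period exactly $\lcm(m,2,4,\ldots,2m-2)$.
\end{theorem}

\begin{proof}
For $m=3$ this is the known value $12$ (see~\cite{lls}). Let $m\geq4$, so that $K>m-2\geq2$. We show that a root of unity $\zeta$ of order $N$ is a pole in each of the following cases:
$$
\text{(A) } N=m;\qquad \text{(B) } N\text{ odd},\ \tfrac m2<N<m;\qquad \text{(C) } 4\mid N,\ m<N\leq2m-2 .
$$
This suffices. The largest power of $2$ in the denominator lies in $[m,2m-2]$, so it falls under (A) or~(C). An odd prime power $q$ with $m/2\leq q\leq m$ divides $m$ or falls under~(B). If $q<m/2$, then $4q$ has a multiple in $[m,2m-2]$.

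In all cases $\zeta^2\neq1$. Write a multiplier of a $\zeta$-face $F$ as $(z_u,z_1,\ldots,z_{m-2},z_w)$. The columns of $n_{\cand b}$, $p_i$ and $q_i$ give
\begin{equation}\label{eq:mult}
z_u=z_w/\zeta,\qquad z_i=\zeta z_w\ \text{ if }p_i\not\equiv0,\qquad z_i=\zeta/z_w\ \text{ if }q_i\not\equiv0,
\end{equation}
where $\equiv$ refers to~$F$. We need two families of faces, indexed by sets $S\subseteq\{1,\ldots,m-2\}$.

For $|S|=h-2\geq1$, let $T_S$ be given by $u=0$, $s_i=0$ for $i\in S$, and $p_i=q_i=0$ for $i\notin S$. It has dimension $2hK-h+1$, and $|x|=hn_{\cand a}$ on it. If $\zeta^h=1$, it is a $\zeta$-face. Since $w\not\equiv0$, we have $z_w=1$, and the multiplier is unique.

For $|S|=h-1$ with $h>m/2$, let $U_S$ be given by $w=0$, $s_i=q_i=0$ for $i\in S$, and $p_i=0$ for $i\notin S$. On it $u\geq(2h-m)n_{\cand a}$ and $|x|=2hn_{\cand a}$. It has dimension $(m+2)K-h$. If $\zeta^{2h}=1$, it is a $\zeta$-face. Here $z_u=1$, and again the multiplier is unique.

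In case (A), let $F$ be a $\zeta$-face on which no $p_i$ or $q_i$ vanishes identically. Then $z_w^2=1$ by \eqref{eq:mult}, so $z_u$ and all $z_i$ differ from~$1$. Thus $F\subseteq T_{\{1,\ldots,m-2\}}$. Any other $\zeta$-face omits at least $K$ variables and has a vanishing slack. As every slack involves $n_{\cand a}$, its dimension is at most $2mK-K-1<2mK-m+1$. So there is only one top face.

Put $h=N$ in case (B) and $h=N/2$ in case (C). The rays of degree divisible by $N$ are those of type (II) with $\alpha=h-1$ and, in case (B) only, those of types (I) and (III) on which exactly $h$ candidates receive first preferences. Let $F$ be a $\zeta$-face, so that all its rays are among these.

If $u\not\equiv0$, then $z_u=1$ and $z_w=\zeta$, so $w\equiv0$. Let $S=\{i:p_i\not\equiv0\}$. For $i\in S$ we have $z_i=\zeta^2\neq1$, so $s_i\equiv0$, and $q_i\equiv0$ by~\eqref{eq:mult}. As $F$ contains a ray of type (II), we get $|S|=h-1$ and $F\subseteq U_S$.

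If $u\equiv0$, we are in case (B). A ray of type (I) has $w>0$ because $h$ is odd, and a ray of type (III) has $p_i=q_i>0$ for some~$i$. Either way $z_w^2=1$. So $z_i\neq1$ and $s_i\equiv0$ for every $i$ in $S=\{i:p_i+q_i\not\equiv0\}$. Hence $|S|=h-2$ and $F\subseteq T_S$.

The dimensions of the two families differ modulo~$K$. So in every case the top faces form a single orbit, and each has exactly one multiplier. In particular they are regular. The terms of \eqref{eq:leading} for $\delta=\mathbf 1$ are then equal and non-zero, so $\zeta$ is a pole.
\end{proof}

\section{Conclusions}

Equal columns and the symmetries of the reduced systems give structural information for every number of candidates, also where computations are out of reach. They show that the period equals the denominator for Plurality vs Plurality Runoff, and for the distribution of the Condorcet winner under a fixed tie-breaking order.

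This bears on the form in which exact results should be stored. For the Condorcet winner, a table of polynomials has doubly exponential length. But by Proposition~\ref{prop:pole} all poles are roots of unity of order at most $2\Delta_{m-1}$, with multiplicity at most~$m!$. So the generating functions have degree only $(m!)^{O(1)}$.

It remains open whether each single $W_j$ has period~$D_m$. In particular we have no growing lower bound for the strict count $W_{m-1}$, for the sum of all $W_j$, or for odd electorates alone. For the strict count it would suffice to show that the polynomial in the proof of Lemma~\ref{lem:polynomial} does not vanish at $j=m-1$.

\end{document}
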